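# The Point That Batch ADMM Returns: Sharp Bounds on Its Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch ADMM algorithm (BADM) of Wang, Zhou, and Li has an $O(\delta+1/K)$ bound on the smallest squared gradient among its $K$ iterates, where $\delta$ measures the sampling error. The algorithm, however, returns the last iterate of an epoch. We determine how much of the bound extends to that point, under the original smoothness, sampling, and parameter conditions and with zero initial multipliers. The answer depends on $T=\eta B/\sigma$, where $\eta$ is the smoothness constant, $B$ the number of batches, and $\sigma$ the penalty. For convex losses, the returned point keeps the $O(1/K)$ rate, and its worst-case error floor over all dimensions is $(1/200+o(1))\,\delta\ln T$ as $T\to\infty$. No predetermined averaging rule lowers this leading term, and averaging over an epoch can raise the floor to order $\delta T$. For nonconvex losses and large $T$, the whole bound deteriorates by a factor of exact order $T$, even for the best end-of-epoch point in one dimension.

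## 1 Introduction

Training algorithms usually pass through their data in epochs and save the model when an epoch ends. Their convergence theorems often concern a different point, namely the best of all iterates. The distinction can matter when the steps are large enough for the gradient to change substantially within one epoch. This paper measures the difference for BADM [1].

### 1.1 Guarantees for SGD-based algorithms

Standard nonconvex analyses of cyclic and shuffled gradient methods control end-of-epoch points, but they require step sizes of order at most $1/(\eta B)$ [2]. Koloskova et al. [3] allow steps of order $1/\eta$ and bound the squared gradient averaged over all inner iterates. Last-iterate results include function-value bounds for convex problems [4], [5] and asymptotic convergence with momentum [6].

A batch gradient can also be treated as a full gradient with a bounded error. In that model, Ajalloeian and Stich [7] bound the average squared gradient, and Liu and Davanloo Tajbakhsh [8] bound the accumulation of errors in function values for accelerated methods.

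### 1.2 Guarantees for ADMM-based algorithms

Wang, Zhou, and Li [1, Theorem 2.1] state that BADM satisfies

$$\min_{k\le K}\|\nabla F(z^k)\|^2\le 12\delta+\frac{24\sigma(\mathcal L^0-F^*)}{K},\tag{1}$$

where $\mathcal L^0$ is the initial augmented Lagrangian. The bound has no explicit dependence on $B$, and it permits a penalty as small as $5\eta$. It does not address the point that their algorithm returns. The subsequent algorithm PISA [9] has convergence guarantees for its whole sequence, but uses geometrically increasing penalties.

### 1.3 Our contribution

We keep the assumptions and parameter range of [1], start with zero multipliers, and prove the following.

- **A guarantee for the output.** For convex losses, the last iterate has squared gradient $O(\delta\ln(2+T)+1/K)$. The floor does not grow with the number of epochs.
- **A matching lower bound for every averaging rule.** The coefficient of $\delta\ln T$ is exactly $1/200$, and no averaging rule in the sense of Section 2.3 achieves a smaller one. The dimension of the example grows with $B$.
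- **The cost of averaging.** For large $T$, the epoch average can have squared gradient of order $\delta T$ on convex losses in four dimensions.
- **The exact order without convexity.** For large $T$, the right side of (1) must be multiplied by $\Theta(T)$ to cover the best of $E$ end-of-epoch points, and by $\Theta(ET)$ to cover the last one.

### 1.4 Organization

Section 2 describes the setting and states the results. Section 3 relates them to earlier work. Section 4 constructs the lower-bound instances, and Section 5 concludes. The lemmas and upper bounds are proved in the Appendix.

## 2 The Output of BADM

### 2.1 Notation

The norm is Euclidean, and $t_+:=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute in all proofs. Batch indices are read modulo $B$, and $d(\cdot,\cdot)$ is the distance on the circle $\mathbb R/B\mathbb Z$.

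### 2.2 Model description

The data form $B$ batches, each with $S$ sub-batches. Let $F_{bs}$ be the mean loss on sub-batch $s$ of batch $b$. Let $F_s$ be the mean loss on the union of all sub-batches with index $s$, and let $\alpha_s$ be the fraction of the data in that union. The objective and the batch losses are

$$F:=\sum_s\alpha_sF_s,\qquad f_b:=\sum_s\alpha_sF_{bs}.$$

We assume $F^*:=\inf F>-\infty$.

### 2.3 The algorithm and its output rules

At step $k\ge1$, BADM takes the batch $b\equiv k$ and computes

$$\begin{aligned}
z^k&=\sum_s\alpha_s\big(z_s^{k-1}+v_s^{k-1}/\sigma\big),\\
z_s^k&=z^k-\frac{\nabla F_{bs}(z^k)+v_s^{k-1}}{\rho+\sigma},\\
v_s^k&=v_s^{k-1}+\sigma(z_s^k-z^k).
\end{aligned}$$

After $E$ epochs it returns $z^{EB}$. A *standard start* means $z_s^0=w^0$ and $v_s^0=0$ for all $s$. We write $\Delta$ for an upper bound on $F(w^0)-F^*$, which then equals $\mathcal L^0-F^*$.

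An *averaging rule* returns $\bar w^E:=\sum_{k\le EB}\omega_{E,k}z^k$. Its weights are deterministic, nonnegative, and sum to one. They may depend on all parameters, but not on the losses. We require that $\omega_{E,k}\to0$ for each fixed $k$ and that the limits $\pi_b:=\lim_E\sum_{k\equiv b}\omega_{E,k}$ exist. The *spread* of the rule is

$$D:=\min_{t\in\mathbb R}\sum_b\pi_b\,d(b,t).\tag{2}$$

The last iterate is such a rule, with $D=0$. So are exponential moving averages and uniform averages over one or all epochs. The uniform averages have $D=B/4+O(1)$. If $z^k-z_*^k\to0$ for a $B$-periodic sequence $z_*^k$, then $\bar w^E\to\sum_b\pi_bz_*^b$.

Dividing the losses, the multipliers, $\rho$, and $\sigma$ by $\sigma$ does not change the iterates. **The lemmas and all proofs therefore take $\sigma=1$.** Put

$$x^k:=\sum_s\alpha_sz_s^k,\qquad u^k:=-\sum_s\alpha_sv_s^k,\qquad g^k:=\nabla F(z^k).$$

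Averaging the updates over $s$ gives

$$\begin{gathered}z^k=x^{k-1}-u^{k-1},\qquad x^k=x^{k-1}-u^k,\\ (1+\rho)u^k-\rho u^{k-1}=\nabla f_b(z^k)=:g^k+e^k.\end{gathered}\tag{3}$$

Conversely, every solution of (3) is a BADM run with one sample per sub-batch and $F_{bs}=f_b$. In that case $F_s=F=\frac1B\sum_bf_b$. All our examples have this form, so they work for every $S$.

### 2.4 Convergence analysis

The two assumptions of [1] remain in force throughout.

**Assumption 2.1.** Every sample loss has an $\eta$-Lipschitz gradient.

**Assumption 2.2.** For all $b,s,w$, we have $100\|\nabla F_s(w)-\nabla F_{bs}(w)\|^2\le\delta$.

As in [1], we take $\rho>0$ and $\sigma\ge5\max\{\eta,\rho\}$. Define

$$\zeta:=\frac{\sqrt\delta}{10},\qquad T:=\frac{\eta B}{\sigma},\qquad \varepsilon_K^2:=\zeta^2+\frac{\sigma\Delta}{K}.$$

Then $\|e^k\|\le\zeta$, and the right side of (1) has order $\varepsilon_K^2$. When $\sigma=1$, we measure the state at step $k$ by $r_k:=(\|g^k\|^2+\|u^{k-1}\|^2)^{1/2}$.

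The main estimate limits how fast the gradient can grow.

**Lemma 2.1.** *If $F$ is convex, then for all $1\le i\le N$,*

$$\|g^N\|\le\zeta\sqrt{\tfrac12\ln\big(1+\eta(N-i)\big)}+C(r_i+\zeta).$$

The next lemma will let us choose $i$ within a bounded number of epochs of $N$.

**Lemma 2.2.** *Let the losses be convex. Consider two solutions of (3), mark their differences by tildes, and let $\tilde h^k$ be the difference of their batch gradients. Then $V_k:=\|\tilde x^k-\rho\tilde u^k\|^2+\|\tilde u^k\|^2$ satisfies*

$$V_k\le V_{k-1}-6\|\tilde h^k\|^2.$$

**Theorem 2.1.** *For convex losses and a standard start, every $K\ge1$ satisfies*

$$\|\nabla F(z^K)\|\le\zeta\Big(\sqrt{\tfrac12\ln(1+T)}+C\Big)+C\sqrt{\sigma\Delta/K}.$$

**Theorem 2.2.** *Fix admissible $B,S,\eta,\delta,\sigma,\rho$ and an averaging rule with spread $D$.*

*(i) There is an instance with convex losses and a standard start such that*

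$$\lim_{E\to\infty}\|\nabla F(\bar w^E)\|\ge\zeta\Big(\sqrt{\tfrac12\ln(1+T)}-C\Big).$$

*(ii) If $\eta D/\sigma\ge16$, there is an instance in $\mathbb R^4$ with convex losses and a standard start such that*

$$\lim_{E\to\infty}\|\nabla F(\bar w^E)\|^2\ge\frac{\zeta^2\eta D}{3200\,\sigma}.$$

The worst-case limiting gradient norm of the returned point is thus $\zeta\sqrt{\frac12\ln(1+T)}$, up to an additive $O(\zeta)$. To the same accuracy, the last iterate is the best averaging rule. Squaring gives the coefficient $1/200$.

**Theorem 2.3.** *Let $K=EB$. For possibly nonconvex losses and a standard start,*

$$\frac1E\sum_{\ell=1}^E\|\nabla F(z^{\ell B})\|^2\le C(1+T)\varepsilon_K^2,\qquad \|\nabla F(z^K)\|^2\le CET\varepsilon_K^2.$$

*Conversely, suppose $T$ exceeds an absolute constant. For any $E\ge1$ and $\Delta,\delta\ge0$, each of the following holds on some one-dimensional instance with a standard start:*

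$$\min_{1\le\ell\le E}\|\nabla F(z^{\ell B})\|^2\ge cT\varepsilon_K^2,\qquad \|\nabla F(z^K)\|^2\ge cET\varepsilon_K^2.$$

Since $T\varepsilon_K^2\ge\eta\Delta/E$, the end-of-epoch points have no better worst-case order than $E$ steps of full-batch gradient descent.

An output that depends on the observed gradients avoids all these losses. The iterate with the smallest batch gradient $\|\nabla f_b(z^k)\|$ has full gradient norm at most $\min_k\|\nabla F(z^k)\|+2\zeta$. Keeping it requires one additional vector.

## 3 Comparison with Other Results

The descent argument behind bounds such as (1) gives only $O(\eta\Delta+\delta\eta K/\sigma)$ for the last squared gradient. Theorem 2.3 shows that this order is correct for nonconvex losses and large $T$. For convex losses, Theorem 2.1 replaces it by a decaying term and a floor independent of $K$. We know of no earlier matching bounds for the output gradient of a cyclic method in this large-step regime.

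Logarithmic last-iterate losses are familiar for function values in nonsmooth optimization [10]–[13]. Our proof borrows the comparison of iterates with harmonic weights from Shamir and Zhang [10] and Zamani and Glineur [11]. Activating coordinates one after another follows Harvey et al. [12]. The frequency-domain step is in the spirit of integral quadratic constraints [14].

Drori and Shamir [15] showed that prescribed iterates and averages can have large gradients on nonconvex functions. Example c) below adapts that phenomenon to BADM. Example d) produces it from sampling error alone, starting at a global minimizer. Example b) makes averaging fail even though every loss is convex.

There is also a linear precedent, the failure of maximal regularity in the supremum norm [16]. Consider $\dot w=-Hw-e$ with $w(0)=0$, $0\preceq H\preceq I$, and $\|e\|\le\zeta$. The bound $\int_0^\infty t\|He^{-tH}v\|^2dt\le\|v\|^2/4$ and Cauchy–Schwarz give $\|Hw(T)\|\le\zeta(1+\frac12\sqrt{\ln T})$ for $T\ge1$. After squaring, the coefficient of $\zeta^2\ln T$ is at most $1/4$. Our nonquadratic example attains $1/2$.

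## 4 Evaluation on Worst-Case Instances

### 4.1 Convex losses

We prove Theorem 2.2 and may assume $\zeta>0$.

**a) The logarithmic floor.** By enlarging $C$ in part (i), we may assume that $T$ is large. Put $J:=\lceil\ln T\rceil$. If $\eta D\ge1600J$, part (i) follows from part (ii), proved in b). So assume $\eta D<1600J$.

Let $\nu:=\lceil2/\eta\rceil$, and index the coordinates by the integers $i$ with $J^2\nu\le i\le B/(4J)$. The slopes $\kappa_i:=(2i)^{-1/2}$ satisfy

$$\tfrac12\ln\frac{T}{12J^3}\le\sum_i\kappa_i^2\le\frac J2.\tag{4}$$

Let $F$ be the separable Huber function for which $\partial_iF(w)$ is $\eta w_i$ clipped to $[-\kappa_i,\kappa_i]$. It is even, convex, and $\eta$-smooth.

*One pulse.* For $k\in\mathbb Z$, set

$$\hat x_i^k:=\kappa_i\varphi_i(i-k),\qquad \varphi_i(\tau):=\big(\tau-\tau^2/(Ji)\big)_+ .$$

Define the remaining quantities as (3) requires:

$$\hat u^k:=\hat x^{k-1}-\hat x^k,\qquad \hat z^k:=\hat x^{k-1}-\hat u^{k-1},\qquad \hat e^k:=(1+\rho)\hat u^k-\rho\hat u^{k-1}-\nabla F(\hat z^k).$$

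Since $\varphi_i$ is 1-Lipschitz, $|\hat u_i^k|\le\kappa_i$ and $|\hat e_i^k|\le3\kappa_i$. We claim that

$$\|\hat e^k\|\le1+C/\sqrt J\quad\text{for all }k.\tag{5}$$

Fix $k$, and write $\tau=i-k$ and $t=(-k)_+$. Call $i$ *regular* if $2\nu\le\tau\le Ji-2\nu$. For regular $i$,

$$\hat z_i^k\ge\kappa_i\big(\varphi_i(\tau+1)-1\big)\ge\kappa_i(\nu-3/2)\ge\kappa_i/\eta.$$

Thus $\partial_iF(\hat z^k)=\kappa_i$, and direct substitution gives

$$|\hat e_i^k|=\kappa_i\frac{2\tau+1-2\rho}{Ji}\le\frac{2\kappa_it}{Ji}+\frac{4\kappa_i}{J}.$$

If $j$ is the smallest regular index, then $t\le(J-1)j$ and $j\ge J$. Hence

$$\sum_{i\ge j}\Big(\frac{2\kappa_it}{Ji}\Big)^2=\frac{2t^2}{J^2}\sum_{i\ge j}i^{-3}\le\frac{t^2}{J^2(j-1)^2}\le1.$$

By (4), the terms $4\kappa_i/J$ have total norm $O(J^{-1/2})$.

Any other nonzero error coordinate satisfies $|\tau|<2\nu$ or $|\tau-Ji|<2\nu$. There are at most $8\nu$ such indices, and they contribute at most $36/J^2$ to the squared norm. This proves (5).

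*A periodic run.* The pulse and its errors occupy at most $B/4+1$ consecutive steps. Let $k_0$ be an integer nearest to a minimizer in (2). For each $\ell\in\mathbb Z$, place one copy of the pulse with time origin $k_0+\ell B$, and a negated copy $\lfloor B/2\rfloor$ steps later.

The copies do not overlap, and $\nabla F$ is odd. We obtain a periodic solution $z_*^k$ of (3) whose errors $e_*^b$ sum to zero over an epoch. It is a run for the convex losses

$$f_b(w):=F(w)+\langle e_*^b,w\rangle,$$

whose mean is $F$.

Every other run approaches this one. Indeed, Lemma 2.2 gives $\nabla F(z^k)-\nabla F(z_*^k)\to0$, so $\tilde u^k\to0$ by (3). Along a residue class on which $z_*^k=0$, the form of $F$ forces $z^k\to0$. Therefore $V_k\to0$ along a subsequence, and by monotonicity along the whole sequence.

*The output.* Each coordinate of $z_*^k$ changes by at most $3\kappa_i$ per step, and $(z_*^{k_0})_i\ge\kappa_i(i/2-1)$. For large $T$, the limit $\bar z:=\sum_b\pi_bz_*^b$ therefore satisfies

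$$\bar z_i\ge\kappa_i\big(J^2/\eta-1-3(D+1)\big)\ge\kappa_i/\eta.$$

It follows that $\|\nabla F(\bar z)\|^2=\sum_i\kappa_i^2$.

Finally, replace $f_b(w)$ by $\lambda^2f_b(w/\lambda)$, where $\lambda:=\zeta/(1+C/\sqrt J)$ with the constant from (5). This preserves $\eta$ and multiplies iterates, gradients, and errors by $\lambda$. Assumption 2.2 now holds. By (4), the limiting gradient norm is at least

$$\lambda\sqrt{\tfrac12\ln\big(T/(12J^3)\big)}\ge\zeta\Big(\sqrt{\tfrac12\ln(1+T)}-C\Big).\qquad\blacksquare$$

**b) The cost of spreading the weights.** We construct an orbit that stays away from its own average and then make the objective steep near that average.

Put $\beta:=\zeta/8$ and $\mu:=\sum_b\pi_bd(b,0)$, and define

$$X(k):=\beta\big(d(k,0),\,d(k,\mu),\,d(k,-\mu)\big)\in\mathbb R^3.$$

Every $X(k)$ is at least $\beta D/2$ from $\sum_b\pi_bX(b)$. If $|d(k,0)-\mu|\ge D/2$, the first coordinate shows this. Otherwise $k$ lies within $D/2$ of $\mu$ or $-\mu$. The corresponding coordinate is then below $\beta D/2$, while its mean is at least $\beta D$ by (2).

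Set $x^k:=X(k)$, except that $x^k:=X(0)$ when $k\equiv-1$. Define $u^k$ and $z^k$ by the first line of (3). Then $u^0=0$, $\|u^k\|\le4\beta$, and $\|z^k-X(k)\|\le6\beta$. Since $D\ge80$, every $z^k$ is at least $R:=\beta D/4$ from $\bar z:=\sum_b\pi_bz^b$.

Embed this path in $\mathbb R^3\times\{0\}$. Let $\chi(0)=0$ and $\chi'(t)=\min\{1,t_+/(\beta R)\}$. With $G:=\beta\sqrt{\eta D/8}$, define

$$Q(w):=\beta\sqrt{\|w-\bar z\|^2+R^2},\qquad F_0(w,y):=Q(w)+\chi\big(Gy+1.4\beta R-Q(w)\big).$$

The map $(a,a')\mapsto a+\chi(a'-a)$ is convex and nondecreasing in $a$, so $F_0$ is convex. Its Hessian is bounded almost everywhere by

$$\frac\beta R+\frac{\beta^2+G^2}{\beta R}=\frac8D+\frac\eta2\le\eta.$$

Along the path, $Q\ge\sqrt2\beta R$. Hence $\nabla F_0=(\nabla Q,0)$ there, with norm less than $\beta$. Take

$$f_b:=F_0+\langle a_b,\cdot\rangle,\qquad a_b:=(1+\rho)u^b-\rho u^{b-1}-\nabla F_0(z^b).$$

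The path solves (3) from a standard start.

Because $\sum_bu^b=0$, the mean $\bar a$ of the $a_b$ has norm less than $\beta$, and its last coordinate is zero. Thus $F=F_0+\langle\bar a,\cdot\rangle$ is bounded below. Also $\|a_b-\bar a\|\le8\beta=\zeta$, so Assumption 2.2 holds. At the limiting output, $\partial_yF(\bar z,0)=0.4G$, and $(0.4G)^2=\zeta^2\eta D/3200$. $\blacksquare$

### 4.2 Nonconvex losses

Let $M\in\{B,K\}$. We make $|F'(z^{jM})|^2$ at least $c\eta M\Delta/K$ in one instance and at least $c\eta M\zeta^2$ in another, for all $1\le j\le K/M$. Choosing the worse instance proves the lower bounds in Theorem 2.3. Each construction is needed only when its term is positive.

Put $\gamma:=\eta/4$, and take positive numbers $h_k$ with $|\ln(h_{k+1}/h_k)|\le\gamma$. Solve (3) on the real line with $u^0=0$ and batch gradients $-h_k$. Induction gives $0\le-u^{k-1}\le1.2h_k$. Therefore

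$$z^{k+1}-z^k=\frac{2h_k+(1-\rho)u^{k-1}}{1+\rho}\in\big[\tfrac23h_k,\ 2h_k\big].\tag{6}$$

For a constant $\beta\ge0$, set $F'(z^k):=\beta-h_k$. Interpolate linearly, and extend $F'$ by constants outside the range of the iterates. By (6), $F'$ is $(\eta/2)$-Lipschitz.

**c) The optimization term.** Take $\beta=0$, $f_b=F$, and

$$h_k:=G\exp\big(-\gamma\,\mathrm{dist}(k,\{M,2M,\dots,K\})\big).$$

By (6), $F(z^1)-F^*\le C\sum_kh_k^2\le CKG^2/(M\eta)$. We may therefore choose $G^2=c\eta M\Delta/K$. At each $z^{jM}$ with $j\le K/M$, the gradient has size $G$. $\blacksquare$

**d) The sampling term.** Here sampling error pushes the iterate uphill, and the height gained is spent on a steep descent at each output time. Take $\beta=\zeta$ and $G^2:=c_0\gamma M\zeta^2$, with $c_0$ a small absolute constant. Set

$$h_k:=\max\Big\{\frac\zeta2,\ \zeta e^{-\gamma(k-1)},\ Ge^{-\gamma\,\mathrm{dist}(k,\{M,2M,\dots\})}\Big\}.$$

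For large $T$, we have $G\ge2\zeta$ and $h_1=\zeta$. Moreover, $h_k=\zeta/2$ on the middle half of each interval $[(j-1)M,jM]$.

By (6), $F$ rises by at least $cM\zeta^2$ over each such middle half. It falls only near the peaks $jM$. Summing a geometric series bounds the fall at each peak by $CG^2/\gamma=Cc_0M\zeta^2$. For small $c_0$, each rise exceeds the following fall, so the start $z^1$ is a global minimizer. Nevertheless,

$$|F'(z^{jM})|=G-\zeta\ge G/2\quad\text{for every }j\ge1.$$

It remains to realize the constant error $-\zeta$ with fixed batches. Let $n:=\lfloor B/2\rfloor$, and define

$$\psi_b(w):=\Big(1-\frac{3\,\mathrm{dist}(w,\{z^k:k\equiv b\})}{n\zeta}\Big)_+,\qquad f_b':=F'+\zeta(\psi_{b+n}-\psi_b).$$

The added terms sum to zero over $b$ and have size at most $\zeta$. Their Lipschitz constant is at most $6/n\le\eta/2$ for large $T$. Thus both assumptions hold.

Every step in (6) has length at least $\zeta/3$. For $k\equiv b$, it follows that $\psi_b(z^k)=1$ and $\psi_{b+n}(z^k)=0$. Hence $f_b'(z^k)=-h_k$, as required. $\blacksquare$

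## 5 Conclusion

When $\eta B/\sigma$ is large, passing from the best iterate of BADM to its end-of-epoch points has an unavoidable worst-case cost. For convex losses, the cost is a logarithmic factor in the floor, with an exact leading constant that no averaging rule improves. For nonconvex losses, it is at least linear in $\eta B/\sigma$. Selecting the output by its observed batch gradient removes the cost in both cases.

We have not determined the last-iterate convex floor in fixed dimension. Like (1), our results also exclude $\rho>\sigma/5$, the range used in the experiments of [1].

## Appendix: Proofs of the Lemmas and Upper Bounds

Recall that $\sigma=1$ and $\eta,\rho\le1/5$. A convex $\eta$-smooth function satisfies [17, Theorem 2.1.5]

$$f(w)\ge f(w')+\langle\nabla f(w'),w-w'\rangle+\frac{\|\nabla f(w)-\nabla f(w')\|^2}{2\eta}.\tag{7}$$

Adding (7) to its reverse gives cocoercivity of $\nabla f$.

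### A.1 Basic estimates and the upper bounds in Theorem 2.3

Write

$$a^k:=u^k-u^{k-1},\qquad p^k:=z^k-z^{k+1}=u^k+a^k,\qquad m^k:=g^k-u^{k-1},\qquad d^k:=g^{k+1}-g^k.$$

By (3), $(1+\rho)a^k=m^k+e^k$. Since $g^k-p^k=m^k-2a^k$ and $m^{k+1}=d^k+m^k-a^k$, we get

$$\|g^k-p^k\|\le\|m^k\|+2\zeta,\qquad \|m^{k+1}\|\le\|d^k\|+\tfrac16\|m^k\|+\zeta.\tag{8}$$

Let $H_k:=F(z^k)+\frac{1+\rho}2\|u^{k-1}\|^2$. Smoothness gives

$$F(z^{k+1})-F(z^k)\le-\langle g^k,p^k\rangle+\tfrac1{10}\|p^k\|^2.$$

Substitute $g^k=u^k+\rho a^k-e^k$ and use $2\langle u^k,a^k\rangle=\|u^k\|^2-\|u^{k-1}\|^2+\|a^k\|^2$. Young's inequality yields

$$H_{k+1}-H_k\le-0.7\|u^k\|^2-0.2\|a^k\|^2+5\zeta^2\le-cr_k^2+C\zeta^2.\tag{9}$$

From a standard start, summation gives

$$\sum_{k=1}^Kr_k^2\le CK\varepsilon_K^2,\qquad F(z^K)-F^*\le CK\varepsilon_K^2.\tag{10}$$

The second upper bound in Theorem 2.3 now follows from $\|\nabla F\|^2\le2\eta(F-F^*)$.

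For the first, let $\chi_k:=\|g^k\|+2\eta\|m^k\|$. By (8) and $\|d^k\|\le\eta\|p^k\|$,

$$\chi_{k+1}\le(1+2\eta)\chi_k+5\eta\zeta.$$

Hence $\|g^N\|^2\le C(r_k^2+\zeta^2)$ whenever $0\le N-k\le1/\eta$. Average this over the last $\min\{B,\lceil1/\eta\rceil\}$ steps of each epoch and apply (10). $\blacksquare$

### A.2 Proof of Lemma 2.1

Let $W_k:=\|g^k\|^2+2\eta\|m^k\|^2$. Cocoercivity gives $\langle d^k,p^k\rangle\le-\|d^k\|^2/\eta$. By (8) and Young's inequality,

$$\begin{aligned}\|g^{k+1}\|^2-\|g^k\|^2&\le2\|d^k\|(\|m^k\|+2\zeta)-\big(\tfrac2\eta-1\big)\|d^k\|^2\\&\le\eta\|m^k\|^2+8\eta\zeta^2-\big(\tfrac1{2\eta}-1\big)\|d^k\|^2.\end{aligned}$$

Also $2\eta\|m^{k+1}\|^2\le6\eta(\|d^k\|^2+\|m^k\|^2/36+\zeta^2)$. Since $1+6\eta\le1/(2\eta)$, these inequalities give

$$W_{k+1}\le W_k-\tfrac56\eta\|m^k\|^2+14\eta\zeta^2.\tag{11}$$

We may assume $\zeta>0$, as the case $\zeta=0$ follows by a limit. The claimed bound increases with $N$, so we may also assume

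$$\Gamma:=\|g^N\|=\max_{i\le k\le N}\|g^k\|\ge r_i+\zeta.$$

Each $u^k$ is a convex combination of $u^{k-1}$ and $g^k+e^k$. Thus $u^k$, $m^k$, and $p^k$ are $O(\Gamma)$ on $[i,N]$. It suffices to prove

$$\Gamma^2\le\tfrac12\zeta^2\ln\big(1+\eta(N-i)\big)+Cr_i^2+C\Gamma\zeta.\tag{12}$$

Put $n:=\lceil\Gamma/(\eta\zeta)\rceil\ge1/\eta$. Both $\eta n\zeta^2$ and $\Gamma^2/(\eta n)$ are $O(\Gamma\zeta)$. If $N-i\le2n$, summing (11) proves (12).

Otherwise, let $j:=N-n$. For $i\le k<N$, write $t:=N-k$ and define

$$y^k:=\frac{z^k-z^N}{t},\qquad \Phi_k:=\frac{2(F(z^k)-F(z^N))}{t}-\|y^k\|^2.$$

The vector $y^k$ is the average of $p^k,\dots,p^{N-1}$, and $F$ changes by $O(\Gamma^2)$ per step. For $t\ge2$, it follows that

$$y^k=O(\Gamma),\qquad y^{k+1}-y^k=O(\Gamma/t),\qquad \Phi_{k+1}-\Phi_k=O(\Gamma^2/t).\tag{13}$$

*Step 1: the endpoints.* Convexity gives $\Phi_i\le2\langle g^i,y^i\rangle-\|y^i\|^2\le r_i^2$. At the other end, $F(z^k)-F(z^{k+1})\ge\langle g^{k+1},p^k\rangle$ and Jensen's inequality give

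$$\Phi_j\ge\frac1n\sum_{k=j}^{N-1}\big(\|g^{k+1}\|^2-\|g^{k+1}-p^k\|^2\big).$$

In this sum, $\|g^{k+1}-p^k\|=\|m^{k+1}-a^k\|\le\|m^{k+1}\|+\|m^k\|+\zeta$. Moreover, (11) implies

$$\|g^{k+1}\|^2\ge\Gamma^2-14\eta n\zeta^2-\|m^{k+1}\|^2,\qquad \sum_{k=j}^N\|m^k\|^2\le C(\Gamma^2/\eta+n\zeta^2).$$

Therefore $\Phi_j\ge\Gamma^2-C\Gamma\zeta$.

*Step 2: increments over two steps.* For $i\le k<j$, set

$$q^k:=p^k+p^{k+1}-2y^{k+2}=2u^{k+1}+u^k-u^{k-1}-2y^{k+2}.$$

Then $y^k=y^{k+2}+q^k/t$. Convexity and (7) give

$$\begin{aligned}F(z^{k+2})-F(z^N)&\le(t-2)\langle g^{k+2},y^{k+2}\rangle,\\ F(z^k)-F(z^{k+2})&\ge\langle g^{k+2},p^k+p^{k+1}\rangle+\tfrac52\|g^{k+2}-g^k\|^2.\end{aligned}$$

Inserting these relations into the definition of $\Phi$ yields

$$\Phi_{k+2}-\Phi_k\le-\frac{\Xi_k}{t}+\frac{C\Gamma^2}{t^2},\qquad \Xi_k:=2\langle g^{k+2}-y^{k+2},q^k\rangle+5\|g^{k+2}-g^k\|^2.\tag{14}$$

*Step 3: a quadratic inequality.* All finitely supported vector sequences $A,U$ satisfy

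$$\begin{aligned}\sum_k\Big[&2\langle A^{k+2},2U^{k+1}+U^k-U^{k-1}\rangle+5\|A^{k+2}-A^k\|^2\\&+\|(1+\rho)U^k-\rho U^{k-1}-A^k\|^2\Big]\ge0.\end{aligned}\tag{15}$$

To prove this, let $w$ be a complex number of modulus one and argument $\vartheta$. Put $P:=2w+w^2-w^3$ and $R:=1+\rho-\rho w$. By Parseval's identity, it suffices that the scalar Hermitian form

$$(1+5|1-w^2|^2)|A|^2+2\operatorname{Re}\big(\bar A(P-R)U\big)+|R|^2|U|^2$$

be nonnegative. Its determinant is nonnegative exactly when

$$|P|^2-2\operatorname{Re}(P\bar R)\le5|R|^2|1-w^2|^2.$$

Expansion gives

$$\begin{aligned}|P|^2-2\operatorname{Re}(P\bar R)&=|1-w^2|^2\big[3-2\cos\vartheta+2\rho(1-\cos\vartheta)\big],\\ 5|R|^2&=5+10\rho(1+\rho)(1-\cos\vartheta).\end{aligned}$$

The bracket is at most $5|R|^2$, which proves (15).

*Step 4: summation.* Apply (15) to

$$A^k:=\frac{g^k-y^k}{\sqrt{N-k}},\qquad U^k:=\frac{u^k-y^k}{\sqrt{N-k}}\qquad(i\le k\le j),$$

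extended by zero. Consider a summand with $i<k\le j-2$. Replace each $y^l$ in it by $y^{k+2}$ and each denominator by $\sqrt t$. By (13), each vector changes by $O(\Gamma t^{-3/2})$. By (3), the summand therefore equals

$$\frac{\Xi_k+\|e^k\|^2}{t}+O(\Gamma^2/t^2).$$

At most six other summands are nonzero, and each is $O(\Gamma^2/n)$. The terms $\Xi_k/t$ for $k=i$ and $k=j-1$ obey the same bound. Summing (14) over $i\le k<j$ and using (13), we obtain

$$2(\Phi_j-\Phi_i)\le\sum_{t=n+1}^{N-i}\frac{\zeta^2}t+\frac{C\Gamma^2}n\le\zeta^2\ln\big(\eta(N-i)\big)+C\Gamma\zeta.$$

Together with Step 1, this proves (12). $\blacksquare$

### A.3 Proof of Lemma 2.2

Let $\xi^k:=\tilde x^k-\rho\tilde u^k$. By (3),

$$\xi^k=\xi^{k-1}-\tilde h^k,\qquad \tilde z^k=\xi^{k-1}-(1-\rho)\tilde u^{k-1},\qquad \tilde u^k=\frac{\tilde h^k+\rho\tilde u^{k-1}}{1+\rho}.$$

Cocoercivity gives $\langle\tilde h^k,\tilde z^k\rangle\ge5\|\tilde h^k\|^2$. Hence

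$$\|\xi^k\|^2\le\|\xi^{k-1}\|^2-9\|\tilde h^k\|^2+2\|\tilde h^k\|\|\tilde u^{k-1}\|.$$

Add $\|\tilde u^k\|^2\le\|\tilde h^k\|^2+\frac16\|\tilde u^{k-1}\|^2$, and bound the cross term by $2\|\tilde h^k\|^2+\frac12\|\tilde u^{k-1}\|^2$. $\blacksquare$

### A.4 Proof of Theorem 2.1

Write $\varepsilon:=\varepsilon_K$ and $M:=M_0B$, where $M_0\ge2$ is an absolute integer chosen below. It suffices to find $i\in(K-M,K]$ with $i\ge1$ and $r_i\le C\varepsilon$. Lemma 2.1 then gives the theorem, because $\ln(1+\eta M)\le\ln(1+T)+\ln M_0$.

If $K<M$, such an index exists by (10). Suppose $K\ge M$, and continue the run beyond step $K$. Its shift by $M$ steps uses the same batches, so Lemma 2.2 applies to the run and its shift. For this pair, (3) and Cauchy–Schwarz give

$$V_{k-1}\le CM\sum_{l=k}^{k+M}r_l^2.$$

Average over $k\le K$ and use (10) with horizon $2K$. Some $k_0\le K$ then satisfies

$$r_{k_0}^2+V_{k_0-1}/M^2\le C\varepsilon^2.$$

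Since $V_k$ is nonincreasing, $\|z^k-z^{k+M}\|\le CM\varepsilon$ for all $k\ge k_0$. Convexity gives $F(z^k)-F(z^{k+M})\le CM\varepsilon r_k$. Summing (9) from $k$ to $k+M-1$ now yields

$$\min_{k<l<k+M}r_l^2\le C_1\big(\varepsilon r_k+r_k^2/M+\varepsilon^2\big),$$

where $C_1$ does not depend on $M_0$.

Choose $M_0\ge4C_1$. Then choose an absolute constant $A$ such that $r_{k_0}\le A\varepsilon$ and $C_1A+A^2/4+C_1\le A^2$. Every index $k\ge k_0$ with $r_k\le A\varepsilon$ is followed by another within fewer than $M$ steps. Starting from $k_0$, we find one in $(K-M,K]$. $\blacksquare$
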